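# Triangular Partial-State Feedback MRAC: Order $Mn\log M$ Parameters for Almost All Plants, and a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial-state feedback model reference adaptive control (MRAC) scheme of Song and Tao makes $M$ outputs of an unknown plant of order $n$ track a reference model. Its control law can use a single feedback signal, with the tracking error used only for adaptation. It then updates about $M(M+1)n$ parameters. This paper develops a triangular scheme that uses the same signals and updates about $M(2+\frac12+\dots+\frac1M)n$ parameters. Without switching or excitation, it ensures signal boundedness and asymptotic tracking for all minimum-phase plants with the given interactor and gain signs, outside a proper algebraic set. With $n_0$ feedback signals, the coefficient of $n$ is $M\big(1+\sum_{k=1}^M\frac1{n_0+k-1}\big)$. We prove that this coefficient is the least possible among parametrizations by independently tuned scalar error equations that cover a dense set of plants and never produce a model with an unstable mode hidden from the feedback signal. The equations may depend on their parameters in any semialgebraic way. Within this class, and for scalar feedback, covering every admissible plant raises the coefficient back to $M(M+1)$.

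## 1 Introduction

Multivariable MRAC achieves output tracking for uncertain plants by estimating the parameters of a model matching controller. Each estimate needs its own integrator, so the number of estimates is a basic measure of complexity. Besides the classical state feedback and output feedback designs [2], there is the partial-state feedback design of Song and Tao [1]. Its control law uses a measurement $y_0(t)\in\mathbb R^{n_0}$ from which the state is observable. The tracked output $y(t)\in\mathbb R^M$ enters only the adaptive law. The case $n_0=1$ is proposed in [1] as a minimal-order MRAC scheme.

**Open problems.** For $n_0=1$, the plant is described by $O(Mn)$ coefficients, but the scheme of [1] updates about $M(M+1)n$ parameters. This gap leads to two problems.

**Problem 1. Reduced adaptation complexity.** Can a direct scheme with the same signals and an ordinary gradient law use substantially fewer parameters?

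**Problem 2. Minimal adaptation complexity.** How far can the number be reduced before the estimated model may become impossible to stabilize through $y_0(t)$?

**Research background.** The structure of [1] remains the baseline for partial-state feedback in later work [3]. The classical way to shorten MRAC filters is to use the observability index [2], [4], but for a scalar measurement this index is always $n$. Recent work on output feedback learning [5], [6] removes redundant output filters and reduces the filtered vector from $n(M+n_0)$ to $n(M+1)$ components. This also gives no saving for $n_0=1$. The dominant cost lies in the input filters: each of the $M$ channels uses a long filter of each of the $M$ inputs.

Our design uses several known ideas. Triangular error models arise when the interactor is estimated [4], [7] and when the high-frequency gain is factorized [2], [8]. Replacing measured signals by desired ones in a regressor is familiar from robot control [9]. Our stability proof follows Morse's detectability argument [10]. Loss of stabilizability of estimated models, and its treatment by switching, are reviewed in [11]. To our knowledge, these ideas have not been used to shorten the filters channel by channel, and the lower bound below is new.

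Throughout, let
$$p_k=n_0+k-1,\qquad \kappa=1+\sum_{k=1}^M\frac1{p_k}.\tag{1}$$
For $n_0=1$, we have $\kappa\le2+\ln M$. The contributions are:

- a stable MRAC scheme with $\kappa Mn+O(1)$ parameters, instead of $(M+n_0)Mn+O(1)$, for almost all plants satisfying the assumptions of [1];
- a lower bound $\kappa Mn-O(1)$ for nonsingular, independently tuned error equations, as defined in Section 5.1, that cover a dense set of these plants; and
- a proof that, in this class and for $n_0=1$, the improvement in the leading term is lost if no plant may be excluded.

Here $O(1)$ refers to $n\to\infty$ with $M$, $n_0$ and the reference model fixed. The theorems give explicit counts.

Section 2 formulates the problems. Section 3 develops the scheme, and Section 4 determines its complexity. Section 5 proves the lower bounds. Section 6 gives an example and compares parameter counts.

## 2 Motivations and Problem Statement

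### 2.1 Review of Partial-State Feedback MRAC

**Plant description.** The plant is
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad y_0=C_0x,\tag{2}$$
with $x\in\mathbb R^n$, $u,y\in\mathbb R^M$, $y_0\in\mathbb R^{n_0}$, $1\le n_0\le n$, and unknown matrices. Let $G(s)$ and $G_0(s)$ be the transfer matrices from $u$ to $y$ and to $y_0$.

We write $F(s)[w]$ for the output of a filter $F(s)$ with input $w$. All filters are realized with Hurwitz state matrices. A *decaying term* is an exponentially decaying signal determined by the initial conditions.

**Control goal and plant assumptions.** For a bounded, piecewise continuous $r$, let $y_m=W_m(s)[r]$, where $W_m=\xi_m^{-1}$ is realized minimally. The goal is to keep all signals bounded and to make $e=y-y_m$ tend to zero. The assumptions of [1] are as follows.

- **(A1)** The matrix $\begin{bmatrix}sI-A&-B\\C&0\end{bmatrix}$ is nonsingular for $\operatorname{Re}s\ge0$. That is, the plant is stabilizable, detectable and minimum phase.
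- **(A2)** The interactor $\xi_m(s)$ is known. It is a polynomial matrix with stable determinant for which $K_p=\lim_{s\to\infty}\xi_m(s)G(s)$ is finite and nonsingular.
- **(A3)** $(A,C_0)$ is observable and $\operatorname{rank}C_0=n_0$.
- **(A4)** The leading principal minors $\Delta_1,\dots,\Delta_M$ of $K_p$ are nonzero and have known signs.

Polynomial division gives $\xi_m(s)C=Q(s)(sI-A)+K$ with $K$ constant. By (A2), $Q(s)B=K_p$. Hence
$$v:=\xi_m(s)[y]=Kx+K_pu,\qquad \xi_m(s)[e]=v-r.\tag{3}$$
We denote the rows of $K$ by $K_1,\dots,K_M$.

**The existing design.** The controller of [1] reconstructs $Kx$ from $y_0$ and from filters of order $n-n_0$ applied to $u$ and $y_0$. It updates
$$N_{ps}=M(M+n_0)(n-n_0)+Mn_0+2M^2+\tfrac12M(M-1)\tag{4}$$
parameters [1, Section 4.2].

**Research motivation.** Once the first $k-1$ channels match the model, the signals $v_1,\dots,v_{k-1}$ equal the known signals $r_1,\dots,r_{k-1}$. Channel $k$ can therefore treat these references as $k-1$ extra measurements. It has $p_k$ measurements in effect, and its filters should need order only about $n/p_k$.

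### 2.2 Plant Class and Control Problems

To give "almost all plants" a precise meaning, we introduce coordinates. Let $(A_m,B_m,C_m)$ be a minimal realization of the strictly proper matrix $W_m(s)$. Its order is $n_m=\deg\det\xi_m$. For $x=\operatorname{col}(x_a,x_b)$ with $x_a\in\mathbb R^{n_m}$, consider
$$\dot x_a=A_mx_a+B_m(Kx+K_pu),\quad \dot x_b=A_bx+B_bu,\quad y=C_mx_a,\quad y_0=C_0x.\tag{5}$$

**Lemma 2.1.** *Every plant satisfying (A2) is similar to one of the form (5). Conversely, if $K_p$ is nonsingular, then (5) satisfies (A2) and (3). It satisfies (A1) exactly when $A_z=A-BK_p^{-1}K$ is Hurwitz.*

**Proof:** By (3), the system $(A_z,BK_p^{-1},C)$ with input $v$ obeys $\xi_m(s)[y]=v$. Its transfer matrix is $W_m$, and its free outputs lie in the $n_m$-dimensional solution space of $\xi_m(s)[y]=0$. Its observable part is therefore a minimal realization of $W_m$. The observability decomposition gives (5).

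Conversely, division of $\xi_mC_m$ by $sI-A_m$ leaves no remainder, because $\xi_mW_m=I$ and $(A_m,B_m)$ is controllable. This gives (3) and (A2). The determinant in (A1) equals $\det(sI-A_z)\det K_p/\det\xi_m(s)$. ∇

Let $\Pi$ be the Euclidean space of all $\pi=(K,K_p,A_b,B_b,C_0)$. Let $\mathcal P\subset\Pi$ be the nonempty open set on which (A1) and (A4) hold, with the prescribed signs.

As in [1], the control law may use only $u$, $y_0$ and $r$, while the adaptive law may also use $e$. Problem 1 is to meet the control goal for almost all $\pi\in\mathcal P$ with few parameters. Problem 2 is to bound that number from below.

## 3 A Triangular Partial-State Feedback MRAC Design

We first solve the matching problem for a known plant and then develop the adaptive scheme.

### 3.1 Nominal Triangular Control

#### 3.1.1 Controller Structure

For each channel $k$, choose an integer $q_k\ge0$ and a monic stable polynomial $\Lambda_k(s)$ of degree $q_k$. Define
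$$F_k(s)=\frac{[1,s,\dots,s^{q_k-1}]^T}{\Lambda_k(s)},\qquad \Omega_k(s)[w]=\operatorname{col}\big(w_j,\,F_k(s)[w_j]:\ j<k\big).$$
The filter $F_k$ acts on each component of a vector signal, and it is empty if $q_k=0$. The regressor of channel $k$ is
$$\omega_k=\operatorname{col}\big(F_k[u],\ F_k[y_0],\ y_0,\ u_{k+1},\dots,u_M,\ r_k,\ \Omega_k[r]\big).\tag{6}$$
Its dimension is $(M+p_k)q_k+n_0+M$.

The nominal control law is $u_k=\theta_k^{*T}\omega_k$. It is evaluated in the order $k=M,\dots,1$, so there is no algebraic loop.

The filter orders must satisfy the following condition.

- **(A5)** For each $k$, the rows of $C_0A^i$ $(0\le i\le q_k)$ and the rows $K_jA^i$ $(j<k,\ 0\le i<q_k)$ span $\mathbb R^{1\times n}$.

Under (A3), the choice $q_k=n-n_0$ always satisfies (A5). Section 4 shows that much smaller orders almost always do.

#### 3.1.2 Plant-Model Output Matching

By (A4), $K_p=LD_pU$, where $L$ is unit lower triangular, $U$ is unit upper triangular and $D_p=\operatorname{diag}\{d_1^*,\dots,d_M^*\}$. The signs of $d_k^*=\Delta_k/\Delta_{k-1}$, with $\Delta_0=1$, are known.

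**Theorem 3.1.** *Under (A1), (A2), (A4) and (A5), there are constant vectors $\theta_k^*$ such that, for every input and up to decaying terms,*
$$v_k-r_k=d_k^*\Big(u_k-\theta_k^{*T}\big(\omega_k+\operatorname{col}(0,\Omega_k[v-r])\big)\Big).\tag{7}$$
*The nominal control law keeps all signals bounded and makes $e$ decay exponentially.*

**Proof:** Row $k$ of $L^{-1}v=L^{-1}Kx+D_pUu$ reads
$$d_k^*u_k=v_k+\sum_{j<k}(L^{-1})_{kj}v_j-d_k^*\sum_{j>k}U_{kj}u_j-(L^{-1}K)_kx.\tag{8}$$

Let $x_f=\Lambda_k^{-1}[x]$ and $u_f=\Lambda_k^{-1}[u]$. The signal $\dot x_f-Ax_f-Bu_f$ is annihilated by $\Lambda_k(s)$, so it decays together with its derivatives. Write $\equiv$ for equality modulo decaying terms and constant linear combinations of the entries of $F_k[u]$. Differentiation gives $x_f^{(i)}\equiv A^ix_f$ for $i\le q_k$. Therefore
$$x\equiv\Lambda_k(A)x_f,\qquad \frac{s^i}{\Lambda_k}[y_0]\equiv C_0A^ix_f\ \ (i\le q_k),\qquad \frac{s^i}{\Lambda_k}[v_j]\equiv K_jA^ix_f\ \ (i<q_k).$$

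By (A5), up to decaying terms, $x$ is a constant linear function of $F_k[u]$, $F_k[y_0]$, $y_0$ and $F_k[v_j]$, $j<k$. Substitution into (8) expresses $u_k$ as $\theta_k^{*T}$ times the vector (6) with $v$ in place of $r$. The coefficient of $v_k$ is $1/d_k^*$. This is (7).

Now let $u_k=\theta_k^{*T}\omega_k$. Since $\Omega_k$ involves only channels $j<k$, induction in (7) shows that $v-r$ decays exponentially, and hence so does $e$. Boundedness follows from $\dot x=A_zx+BK_p^{-1}v$ and $u=K_p^{-1}(v-Kx)$. ∇

### 3.2 Adaptive Triangular Control

#### 3.2.1 Adaptive Controller and Error Model

With $\theta_k(t)$ the estimate of $\theta_k^*$, the control law is
$$u_k=\theta_k^T(t)\omega_k,\qquad k=M,\dots,1.\tag{9}$$

Let $l$ be the largest degree of an entry of $\xi_m$, and let $h(s)=1/f(s)$ with $f$ monic and stable of degree $l$. Introduce the available signals
$$\bar e=h\xi_m[e],\quad \eta_k=\operatorname{col}(0,\Omega_k[\bar e]),\quad \zeta_k=h[\omega_k]+\eta_k,\quad \xi_k=\theta_k^T\zeta_k-h[u_k].$$
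The term $\eta_k$ corrects the regressor for the current errors of the earlier channels. With $\psi_k(t)$ the estimate of $d_k^*$, the estimation error is
$$\epsilon_k=\bar e_k+\psi_k\xi_k.\tag{10}$$

Applying $h(s)$ to (7) gives $\bar e_k=d_k^*(h[u_k]-\theta_k^{*T}\zeta_k)+\delta_k$, where $\delta_k$ is a decaying term. Thus, with $\tilde\theta_k=\theta_k-\theta_k^*$ and $\tilde\psi_k=\psi_k-d_k^*$,
$$\epsilon_k=d_k^*\tilde\theta_k^T\zeta_k+\tilde\psi_k\xi_k+\delta_k.\tag{11}$$

#### 3.2.2 Adaptive Parameter Update Law

For $\Gamma_k=\Gamma_k^T>0$, $\gamma_k>0$ and $m_k^2=1+\zeta_k^T\zeta_k+\xi_k^2$, choose
$$\dot\theta_k=-\frac{\operatorname{sign}[d_k^*]\,\Gamma_k\zeta_k\epsilon_k}{m_k^2},\qquad \dot\psi_k=-\frac{\gamma_k\xi_k\epsilon_k}{m_k^2}.\tag{12}$$
By (11), the function $V_k=|d_k^*|\tilde\theta_k^T\Gamma_k^{-1}\tilde\theta_k+\tilde\psi_k^2/\gamma_k$ satisfies
$$\dot V_k=-\frac{2\epsilon_k(\epsilon_k-\delta_k)}{m_k^2}\le-\frac{\epsilon_k^2}{m_k^2}+\delta_k^2.$$

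Collect all estimates in a vector $\vartheta$, and let $g=(\sum_k\epsilon_k^2/m_k^2)^{1/2}$. On the maximal interval of existence,
$$\vartheta\in L^\infty,\qquad g\in L^2,\qquad |\dot\vartheta|\le cg,\tag{13}$$
where $c$ denotes a positive constant that may change from line to line.

#### 3.2.3 System Stability and Tracking Properties

**Theorem 3.2.** *Under (A1), (A2), (A4) and (A5), and for all initial conditions, the controller (9) with the adaptive law (12) keeps all closed-loop signals bounded and ensures $\lim_{t\to\infty}e(t)=0$.*

**Proof:** Let $X$ contain the states of the plant, the reference model and all filters. Then
$$\dot X=\mathcal A(\vartheta)X+\mathcal B(\vartheta)r,\qquad \epsilon=\mathcal C(\vartheta)X,$$
with matrices polynomial in $\vartheta$. The signals $\zeta_k$ and $\xi_k$ are also linear in $X$. Since $\vartheta$ is bounded, the solution exists for all $t\ge0$, and $m_k^2\le c(1+|X|^2)$.

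*Detectability.* Fix $\vartheta$. Suppose that $\mathcal AX_0=\lambda X_0$ and $\mathcal CX_0=0$ with $\operatorname{Re}\lambda\ge0$. Along the solution $X_0e^{\lambda t}$, with $r=0$, each stable filter acts by its value at $\lambda$. Hence $y_m=0$ and $\theta_k^Th[\omega_k]=h[u_k]$, so
$$0=\epsilon_k=\bar e_k+\psi_k\theta_k^T\eta_k.$$
Here $\eta_k$ is linear in $\bar e_1,\dots,\bar e_{k-1}$. By induction $\bar e=0$, and so $y=0$. Assumption (A1) gives $x=0$ and $u=0$, after which all filter states vanish. Thus $X_0=0$, and $(\mathcal A,\mathcal C)$ is detectable for every $\vartheta$.

*Boundedness.* The Riccati equation
$$\mathcal AY+Y\mathcal A^T-Y\mathcal C^T\mathcal CY+I=0$$
has a unique stabilizing solution $Y(\vartheta)>0$. It is continuously differentiable by the implicit function theorem, because the derivative of the equation in $Y$ is the Lyapunov operator of a Hurwitz matrix.

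The matrix $P=Y^{-1}$ satisfies $P\mathcal A+\mathcal A^TP=\mathcal C^T\mathcal C-P^2$. Let $W=X^TPX$. Since $\vartheta$ stays in a compact set, (13) and Young's inequality give, for some $\alpha>0$,
$$\dot W=|\epsilon|^2-|PX|^2+2X^TP\mathcal Br+X^T\dot PX\le(-\alpha+cg^2)W+c(1+g^2).$$
As $g\in L^2$, Gronwall's inequality bounds $W$. Hence all signals are bounded, and $\epsilon\in L^2$.

*Tracking.* Let $(A_h,b_h,c_h)$ realize $h$, with $\dot Z=A_hZ+b_h\omega_k^T$ and $\dot z=A_hz+b_hu_k$. Then
$$\tfrac{d}{dt}(Z\theta_k-z)=A_h(Z\theta_k-z)+Z\dot\theta_k.$$
Since $Z$ is bounded and $\dot\theta_k\in L^2$, the signal $\xi_k-\theta_k^T\eta_k=c_h(Z\theta_k-z)$ is in $L^2$. By (10) and induction on $k$, we obtain $\bar e\in L^2$.

The signal $w=h[e]$ equals $W_m[\bar e]$ up to a decaying term, so $w\in L^2$. Since $e$ and $\dot e$ are bounded, so are $w,\dots,w^{(l+1)}$. Repeated use of Barbalat's lemma shows that $w,\dots,w^{(l)}$ tend to zero. Therefore $e=f(s)[w]\to0$. ∇

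## 4 Reduction of Adaptation Complexity

### 4.1 Filter Orders for Almost All Plants

We use the dual form of Rosenbrock's structure theorem [12]. Let $(\bar A,\bar C)$ be an observable pair of order $n$ with observability indices $\nu_1\ge\dots\ge\nu_{p'}\ge1$. Let the invariant polynomials of a real $n\times n$ matrix $A'$ have degrees $\beta_1\ge\beta_2\ge\cdots$. If $\sum_{i\le j}\beta_i\ge\sum_{i\le j}\nu_i$ for all $j\le p'$, then $\bar A+\bar L\bar C$ is similar to $A'$ for some real $\bar L$.

**Lemma 4.1.** *For the filter orders*
$$q_k=\Big\lceil\frac{n-n_0}{p_k}\Big\rceil,\tag{14}$$
*conditions (A3) and (A5) hold outside a proper algebraic subset of $\Pi$.*

**Proof:** The rank of $C_0$ is generically $n_0$, and (A5) for $k=1$ implies observability. For each $k$, (A5) is a full-rank condition on a matrix polynomial in $\pi$. It therefore suffices to find one example for each $k$. Write $p=p_k$ and $q=q_k$.

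Take $K_p=I$, $A_z=\operatorname{diag}\{A_m,A_c\}$ and $B=\operatorname{col}(B_m,B_c)$. Here $(A_c,B_c)$ is controllable and $A_c$ shares no eigenvalue with $A_m$. Then $(A_z,B)$ is controllable, and $A=A_z+BK$ has the form (5) for every $K$. Split $BK=B'K'+B''K''$, where $K'$ consists of the first $k-1$ rows of $K$.

Let $\mathcal X$ be the controllable subspace of $(A_z,B'')$. The map induced by $A_z$ on $\mathbb R^n/\mathcal X$ is controllable with $k-1$ inputs, so its eigenvalues have geometric multiplicity at most $k-1$. Choose $K''$ so that $A'=A_z+B''K''$ has, on $\mathcal X$, simple eigenvalues that are not eigenvalues of $A_z$. Then $A'$ has at most $p'=\min\{p,n\}$ nontrivial invariant polynomials.

Let $\nu_1\ge\dots\ge\nu_{p'}$ have sum $n$ and differ by at most one. Every partition of $n$ into at most $p'$ parts majorizes this one. Apply Rosenbrock's theorem to the pair consisting of integrator chains of lengths $\nu_j$. Output injection changes each row $\bar C_j\bar A^i$ only by rows involving smaller powers of $\bar A$. We thus obtain rows $c_1,\dots,c_{p'}$ such that the $c_jA'^i$, $i<\nu_j$, form a basis.

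Take these as the rows of $\operatorname{col}(C_0,K')$, adding zero rows if $p>n$. Since $n\le pq+n_0$, we have $\nu_j\le q+1$ for $j\le n_0$, and $\nu_j\le q$ for $j>n_0$. So (A5) holds for this $k$ with $A'$ in place of $A$. Finally,
$$A^i-A'^i=\sum_{j<i}A'^{\,i-1-j}B'K'A^j.$$
Hence each row in (A5) formed with $A'$ lies in the span of those formed with $A$. ∇

### 4.2 Number of Updated Parameters

Channel $k$ updates $\dim\omega_k+1$ parameters. Theorem 3.2 and Lemma 4.1 therefore solve Problem 1.

**Theorem 4.1.** *With the orders (14), the scheme (9), (12) ensures signal boundedness and asymptotic tracking for every plant in $\mathcal P$ outside a proper algebraic set. It updates*
$$N_{tr}=\sum_{k=1}^M(M+p_k)\Big\lceil\frac{n-n_0}{p_k}\Big\rceil+M(M+n_0+1)=\kappa Mn+O(1)\tag{15}$$
*parameters.*

For $n_0=1$, the ratio $N_{tr}/N_{ps}$ tends to $\kappa/(M+1)\le(2+\ln M)/(M+1)$ as $n\to\infty$.

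## 5 Minimal Adaptation Complexity

We now show that the harmonic sum in (15) is unavoidable in a class that assumes neither a triangular structure nor linear dependence on the parameters.

### 5.1 Nonsingular Parametrizations and the Lower Bound

Freeze the estimates in an MRAC scheme, set $r=0$, and regard $u$ as a free input. After stable denominators are cleared, each scalar estimation error has the form
$$\rho_u(s)[u]+\rho_0(s)[y_0]+\rho_y(s)[y].$$
We call the polynomial row $\rho=[\rho_u,\rho_0,\rho_y]$ an *error equation*. A plant *satisfies* $\rho$ if
$$\rho_u(s)+\rho_0(s)G_0(s)+\rho_y(s)G(s)=0.\tag{16}$$
After multiplication by $\det(sI-A)$, this is a polynomial condition on $(\pi,\rho)$, defined for all $\pi\in\Pi$.

**Definition 5.1.** A *parametrization* $\mathcal E$ is a finite family of nonempty semialgebraic sets $\mathcal E_i$ of real error equations of bounded degree.

- Its *size* is $N(\mathcal E)=\sum_i\dim\mathcal E_i$.
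- It *covers* a plant if every $\mathcal E_i$ contains an equation that the plant satisfies.
- It is *nonsingular* if, for every selection $\rho^i\in\mathcal E_i$, the matrix with rows $\rho_y^i(\lambda)$ has rank $M$ whenever $\operatorname{Re}\lambda>0$.

The set $\mathcal E_i$ contains the equations that estimator $i$ can produce. If it has $N_i$ parameters that enter semialgebraically, then $\dim\mathcal E_i\le N_i$. This includes linear, bilinear and rational dependence, and projection onto boxes or balls. The number of estimators and their filter orders are arbitrary.

If nonsingularity fails, some estimated model admits the trajectory $u=0$, $y_0=0$, $y=\operatorname{Re}(y_\lambda e^{\lambda t})$ with $y_\lambda\ne0$. This growing trajectory is invisible to every control law driven by $u$, $y_0$ and $r$. No such law stabilizes that model.

Both designs fit the definition. In (10), the operator from $y$ to $\epsilon$ is $h\xi_m$ premultiplied by a stable unit lower triangular matrix. So our scheme gives a nonsingular parametrization of size at most $N_{tr}$. By (11), it covers all plants in $\mathcal P$ that satisfy (A5).

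In [1], the $k$th error is $\bar e_k$ plus a linear combination of $\bar e_1,\dots,\bar e_{k-1}$, $h[u]$ and the filtered regressor. Allowing all such combinations gives a nonsingular parametrization of size at most $N_{ps}$. By the matching identity of [1], it covers all plants satisfying (A1)–(A4).

**Theorem 5.1.** *Let $\bar n=n-n_m-2\ge0$, and let $\mathcal E$ be a nonsingular parametrization.*

*(i) If $\mathcal E$ covers a dense subset of $\mathcal P$, then*
$$N(\mathcal E)\ge N_{low}:=\sum_{k=1}^M(M+p_k)\Big\lfloor\frac{\bar n}{p_k}\Big\rfloor.\tag{17}$$

*(ii) If $n_0=1$ and $\mathcal E$ covers every plant in $\mathcal P$ satisfying (A3), then $N(\mathcal E)\ge M(M+1)\bar n$.*

The proof of (i) orders the equations and lets an unstable mode become unobservable from $y_0$. In the limit, the $k$th equation can involve only $k-1$ combinations of the outputs. An interpolation argument then bounds its number of parameters.

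We use three standard facts.

- **(F1)** Semialgebraic sets are closed under first-order definitions. A finite union of semialgebraic sets without interior has no interior. Semialgebraic maps do not increase dimension, and a semialgebraic set has the dimension of its Zariski closure [13, Chapter 2].
- **(F2)** The projection $\mathbb C^a\times\mathbb P^b(\mathbb C)\to\mathbb C^a$ maps algebraic sets to algebraic sets [14, Chapter 1].
- **(F3)** A locally uniform limit of zero-free holomorphic functions on a ball in $\mathbb C^a$ is zero-free or identically zero (Hurwitz's theorem).

### 5.2 Three Auxiliary Results

The first lemma extracts an ordering from nonsingularity alone.

**Lemma 5.1.** *For a nonsingular $\mathcal E$, there are distinct indices $i_1,\dots,i_M$ and polynomial rows $a_1,\dots,a_M\in\mathbb R[s]^{1\times M}$, independent over $\mathbb R(s)$, with the following property. For each $k$ there are a polynomial matrix $Z_k(s)$, whose columns form a basis of the common kernel of $a_1,\dots,a_{k-1}$, and an open ball*
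$$O_k\subset\{(\lambda,c)\in\mathbb C\times\mathbb C^{M-k+1}:\ \operatorname{Re}\lambda>0,\ \operatorname{Im}\lambda>0\}$$
*such that*
$$\rho_y(\lambda)Z_k(\lambda)c\ne0\quad\text{for all }\rho\in\mathcal E_{i_k}\text{ and }(\lambda,c)\in O_k.\tag{18}$$

**Proof:** Suppose that $i_j$ and $a_j$ have been chosen for $j<k$, with $a_j$ the $y$-part of a member of $\mathcal E_{i_j}$. Choose $Z_k$, taking $Z_1=I$. Let $O$ be the nonempty open set on which $\operatorname{Re}\lambda>0$, $\operatorname{Im}\lambda>0$ and $Z_k(\lambda)c\ne0$. For each unused index $i$, put
$$O^i=\{(\lambda,c)\in O:\ \rho_y(\lambda)Z_k(\lambda)c\ne0\text{ for all }\rho\in\mathcal E_i\}.$$

These sets cover $O$. Otherwise every $\mathcal E_i$, used or unused, would contain an equation whose $y$-part annihilates the same vector $Z_k(\lambda)c$. That would contradict nonsingularity.

By (F1), some $O^{i_k}$ contains a ball $O_k$. Let $a_k$ be the $y$-part of any member of $\mathcal E_{i_k}$. Since $a_kZ_k\ne0$, it is independent of the earlier rows. ∇

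The second lemma supplies plants with a prescribed hidden mode.

**Lemma 5.2.** *Let $\lambda$ be nonreal with $\operatorname{Re}\lambda>0$, and let $0\ne y_\lambda\in\mathbb C^M$. There is an affine subspace $\mathcal H\subset\Pi$ such that:*

*(a) $\mathcal H\cap\mathcal P$ is nonempty;*

*(b) every equation satisfied by a plant in $\mathcal H\cap\mathcal P$ has $\rho_y(\lambda)y_\lambda=0$;*

*(c) for every real strictly proper $(n_0+M)\times M$ matrix $\operatorname{col}(H_0,H_1)$ of McMillan degree at most $\bar n$, some $\pi\in\mathcal H$ has $G_0=H_0$ and $G=W_mH_1$.*

**Proof:** Put $v_\lambda=\xi_m(\lambda)y_\lambda\ne0$, and choose a real row $c_v$ with $c_vv_\lambda\ne0$. Let $(A_c,b_c)$ be a second-order pair in controller form, with $A_c$ Hurwitz and sharing no eigenvalue with $A_m$. The pair
$$A^0=\operatorname{diag}\{A_m,A_c\},\qquad B^0=\operatorname{col}(B_m,\,b_cc_v)$$
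is controllable.

Let $\chi^0=\operatorname{col}(\chi_a,\chi_c)=(\lambda I-A^0)^{-1}B^0v_\lambda$. Then $C_m\chi_a=y_\lambda$. The vector $\chi_c$ is a nonzero multiple of $[1,\lambda]^T$, so its real and imaginary parts form a basis of $\mathbb R^2$.

There is thus a real $K^0$ with $K^0\chi^0=v_\lambda$, and $(A^0+B^0K^0)\chi^0=\lambda\chi^0$. By pole placement on the quotient by the span of $\operatorname{Re}\chi^0$ and $\operatorname{Im}\chi^0$, we choose $K^0$ so that all eigenvalues of $A^0+B^0K^0$ are simple.

With $x^0=\operatorname{col}(x_a,x_c)$ and $\bar x\in\mathbb R^{\bar n}$, consider
$$\dot x^0=A^0x^0+B^0(K^0x^0+K_pu),\quad \dot{\bar x}=\bar A\bar x+\bar Bu,\quad y=C_mx_a,\quad y_0=C^0x^0+\bar C\bar x.\tag{19}$$
If $\bar A$ is Hurwitz and $K_p$ has the signs in (A4), this plant is in $\mathcal P$, since $A_z$ is block triangular with diagonal blocks $A^0$ and $\bar A$. It has the eigenvector $\chi=\operatorname{col}(\chi^0,0)$, and $C\chi=y_\lambda$.

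Define
$$\mathcal H=\{\pi\in\Pi:\ A\chi=\lambda\chi,\ C_0\chi=0\}.$$
This set is affine because $A$ and $C_0$ are affine in $\pi$. Taking $C^0=0$ in (19) proves (a).

For (b), let any plant in $\mathcal P$ with $A\chi=\lambda\chi$ satisfy $\rho$. Write $\rho_0C_0+\rho_yC=Q_\rho(s)(sI-A)+c_\rho$, with $c_\rho$ constant. The strictly proper part of (16) is $c_\rho(sI-A)^{-1}B=0$. So $c_\rho$ vanishes on the controllable subspace. By stabilizability, the complexification of that subspace contains $\chi$. Hence
$$\rho_0(\lambda)C_0\chi+\rho_y(\lambda)y_\lambda=c_\rho\chi=0,\tag{20}$$
which gives (b).

For (c), let $(\bar A,\bar B,\operatorname{col}(\bar C_0,\bar C_1))$ be a realization of $\operatorname{col}(H_0,H_1)$ of order $\bar n$. Choose real matrices $K_c$ and $S$ with $K_c\chi_c=v_\lambda$ and $S\chi_c=\lambda\chi_c$. In (5), take $x_b=\operatorname{col}(x_c,\bar x)$ and
$$K_p=0,\quad Kx=K_cx_c+\bar C_1\bar x,\quad \dot x_c=Sx_c,\quad \dot{\bar x}=\bar A\bar x+\bar Bu,\quad y_0=\bar C_0\bar x.$$
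This point lies in $\mathcal H$ and has the stated transfer matrices. ∇

The third lemma bounds the dimension of a family that contains an equation for every system of a given order.

**Lemma 5.3.** *Let $\mathcal V$ be a finite-dimensional complex space of rational rows of length $M+p$, and let $\mathcal Z\subset\mathbb P(\mathcal V)$ be algebraic. Suppose that for every real strictly proper $p\times M$ matrix $H$ of McMillan degree at most $pq$, some $[\sigma]\in\mathcal Z$ satisfies $\sigma\operatorname{col}(I,H)=0$. Then $\dim\mathcal Z\ge(M+p)q$.*

**Proof:** We may assume that $q\ge1$ and, after clearing denominators, that the rows are polynomial. Put $\mu=(M+p)q$, and suppose that $\dim\mathcal Z<\mu$.

Consider lists of $\mu$ pairs $(s_j,w_j)\in\mathbb R\times\mathbb R^{M+p}$. Let $\mathcal T$ be the set of lists for which the equations
$$\sigma(s_j)w_j=0,\qquad j=1,\dots,\mu,\tag{21}$$
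have no common solution in $\mathcal Z$. This set is open because $\mathcal Z$ is compact.

It is also nonempty. Choose the pairs successively. At each step, take a point in each irreducible component of the remaining set, and choose the next pair so that its equation fails at all these points. Each step lowers the dimension until the set is empty.

For a given list, we seek a real matrix $R(s)=[0,I_p]s^q+\sum_{i<q}R_is^i$ with $R(s_j)w_j=0$ for all $j$. For each row of $R$, this is a square linear system of size $\mu$. Call the list *regular* if that system is nonsingular and $\operatorname{rank}R(s_j)=p$ for all $j$.

A regular list exists. Take a nonsingular real $T$ such that $[0,I_p]T$ keeps rank $p$ when any one column is deleted. Take distinct $s_j$, and use each column of $T$ as $w_j$ for exactly $q$ indices. The linear system splits into Vandermonde systems, and its solution is
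$$R(s)=[0,I_p]\,T\operatorname{diag}\{\phi_i(s)\}\,T^{-1}.$$
Here $\phi_i$ is the monic polynomial whose roots are the $q$ points assigned to column $i$. Exactly one $\phi_i$ vanishes at each $s_j$, so $R(s_j)$ has rank $p$.

Regularity is the nonvanishing of finitely many rational functions of the list. Regular lists are therefore dense, and one lies in $\mathcal T$. For this list, write $R=[-N_R,D_R]$ and $H=D_R^{-1}N_R$. The matrix $H$ is strictly proper and has McMillan degree at most $pq$.

Take $[\sigma]\in\mathcal Z$ with $\sigma\operatorname{col}(I,H)=0$. Then $\sigma$ is a rational combination of the rows of $R$, so $\operatorname{col}(\sigma,R)$ has rank at most $p$ at every $s$. Since $R(s_j)$ has rank $p$, the row $\sigma(s_j)$ lies in its row space. Thus $\sigma$ solves (21), a contradiction. ∇

### 5.3 Proof of the Lower Bound

**Proof of Theorem 5.1.** Apply Lemma 5.1 and fix $k$. Let $(\lambda,c)$ be the center of $O_k$. Apply Lemma 5.2 with $y_\lambda=Z_k(\lambda)c$, which is nonzero by (18). Since the indices $i_k$ are distinct, it suffices to bound each $\dim\mathcal E_{i_k}$.

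*Part (i).* By (18), $0\notin\mathcal E_{i_k}$. Let $\mathcal Z_0$ be the Zariski closure of its image in the complex projective space of error equations, and put
$$\mathcal Z=\{[\rho]\in\mathcal Z_0:\ \rho_y(s)Z_k(s)=0\}.$$
By (F1), $\dim\mathcal Z\le\dim\mathcal E_{i_k}$.

Take $\pi\in\mathcal H\cap\mathcal P$. It is a limit of covered plants $\pi_j$, each of which satisfies some $\rho^j\in\mathcal E_{i_k}$. Along a subsequence, $\rho^j/\|\rho^j\|$ converges to a nonzero equation $\rho$. Then $[\rho]\in\mathcal Z_0$, and $\pi$ satisfies $\rho$ by continuity.

The functions $(s,c')\mapsto\rho^j_y(s)Z_k(s)c'/\|\rho^j\|$ have no zeros on $O_k$. By Lemma 5.2(b), their limit vanishes at the center. By (F3), it vanishes identically. Hence $[\rho]\in\mathcal Z$.

By (F2), the points of the complexification of $\mathcal H$ that satisfy some equation in $\mathcal Z$ form an algebraic set. This set contains $\mathcal H\cap\mathcal P$, which is nonempty and open in $\mathcal H$. It therefore contains all of $\mathcal H$, including the points in Lemma 5.2(c).

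Let $a=\operatorname{col}(a_1,\dots,a_{k-1})$. Choose a constant real $M\times(k-1)$ matrix $J$ such that $aW_mJ$ is nonsingular over $\mathbb R(s)$. For $k=1$ these matrices are empty. If $\rho_yZ_k=0$, then $\rho_y$ is a rational combination of the rows of $a$. So the linear map
$$\rho\longmapsto\sigma=[\rho_u,\ \rho_0,\ \rho_yW_mJ]$$
is injective on the space of equations with $\rho_yZ_k=0$.

Let $H=\operatorname{col}(H_0,H_2)$ be any real strictly proper $p_k\times M$ matrix of McMillan degree at most $\bar n$, where $H_0$ has $n_0$ rows. Lemma 5.2(c), with $H_1=JH_2$, gives $[\rho]\in\mathcal Z$ for which $\sigma\operatorname{col}(I,H)=0$. Lemma 5.3, applied to the image of $\mathcal Z$, yields
$$\dim\mathcal E_{i_k}\ge\dim\mathcal Z\ge(M+p_k)\lfloor\bar n/p_k\rfloor.$$
Summing over $k$ proves (17).

*Part (ii).* Use the plants (19), with a fixed $K_p$ satisfying (A4). Fix a row $C^0$ for which $(A^0+B^0K^0,C^0)$ is observable, which is possible because the eigenvalues are simple. Take
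$$\bar C=[1,\dots,1],\qquad \bar A=\operatorname{diag}\{\alpha_1,\dots,\alpha_{\bar n}\},\qquad \alpha_1<\dots<\alpha_{\bar n}<0.$$
Require that no $\alpha_j$ is an eigenvalue of $A^0+B^0K^0$, and that no row of $\bar B$ is zero. The pairs $(\alpha,\bar B)$ then form an open semialgebraic set $\mathcal U$ of dimension $(M+1)\bar n$.

All these plants lie in $\mathcal P$ and satisfy (A3). They have the same $G$, and $G_0$ determines $(\alpha,\bar B)$.

Each of them satisfies some $\rho\in\mathcal E_{i_k}$. By (18) and (20), the scalar polynomial $\rho_0$ is nonzero. So $\rho$ determines
$$G_0=-(\rho_u+\rho_yG)/\rho_0.$$
A semialgebraic subset of $\mathcal E_{i_k}$ is therefore mapped semialgebraically onto $\mathcal U$. By (F1), $\dim\mathcal E_{i_k}\ge(M+1)\bar n$. Summing over $k$ completes the proof. ∇

Combining Theorem 5.1 with (4) and (15) answers Problem 2 for this class.

**Corollary 5.1.** *Fix $M$, $n_0$, $\xi_m$ and the signs in (A4), and let $n\to\infty$. The least size of a nonsingular parametrization covering almost all of $\mathcal P$ is $\kappa Mn+O(1)$. For $n_0=1$, the least size of one covering all plants that satisfy (A1)–(A4) is $M(M+1)n+O(1)$.*

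**Remark 5.1.** Definition 5.1 treats the equations as independently tuned. Theorem 5.1 does not bound the number of parameters of a scheme that shares parameters among equations or constrains them jointly. Nor does it apply to schemes that admit singular estimates and escape from them by switching or excitation. □

## 6 Illustrative Study

### 6.1 A Two-Channel Example

Consider the plant
$$\dot x_1=x_2+u_1,\quad \dot x_2=x_2+x_3+u_2,\quad \dot x_3=x_1-x_3,\quad y=[x_1,x_2]^T,\quad y_0=x_3.$$
It is unstable, with characteristic polynomial $s^3-s-1$, and its only zero is $-1$. For $\xi_m=(s+1)I$, we have $K_p=I$, $v_1=x_1+x_2+u_1$ and $v_2=2x_2+x_3+u_2$.

Formula (14) gives $q_1=2$ and $q_2=1$, and (A5) holds. With $\Lambda_k=(s+1)^{q_k}$, the nominal controller is
$$u_1=r_1-7y_0+\frac{5s+2}{(s+1)^2}[y_0]-\frac{s-5}{(s+1)^2}[u_1]-\frac{s+4}{(s+1)^2}[u_2],$$
$$u_2=r_2+3y_0-\frac1{s+1}\big[4r_1-4u_1+2u_2+2y_0\big].$$
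Up to decaying terms, substitution gives
$$v_1-r_1=0,\qquad v_2-r_2=\frac4{s+1}[v_1-r_1].$$
The second channel needs only first-order filters because $r_1$ acts as a second measurement.

### 6.2 Parameter Counts

The table evaluates (4), (15) and (17) for scalar feedback and relative degree one, that is, $n_0=1$ and $n_m=M$.

| $n$ | $M$ | $N_{ps}$, scheme of [1] | $N_{tr}$, triangular scheme | $N_{low}$, lower bound |
|---:|---:|---:|---:|---:|
| 31 | 3 | 384 | 270 | 217 |
| 61 | 6 | 2,613 | 1,290 | 1,068 |
| 201 | 20 | 85,010 | 19,073 | 16,056 |

These figures compare parameter counts only. The nominal parameters may be large near the set on which (A5) fails, and we make no claim about transient performance or robustness.

## 7 Conclusions

Reference inputs of earlier channels can replace measurements in later channels. For almost all plants satisfying the standard assumptions, this reduces the adaptation complexity of scalar-feedback multivariable MRAC from order $M^2n$ to order $Mn\log M$, while preserving signal boundedness and asymptotic tracking. Among nonsingular parametrizations by independently tuned equations, the leading coefficient $\kappa M$ is optimal for every number of feedback signals. For scalar feedback, the coefficient $M(M+1)$ of [1] is optimal in the same class when every admissible plant must be covered. Whether sharing parameters among equations can remove the logarithm, while keeping a globally stable gradient law, remains open.

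## References

[1] G. Song and G. Tao, "Partial-state feedback multivariable MRAC and reduced-order designs," arXiv:2005.01270, 2020.

[2] G. Tao, *Adaptive Control Design and Analysis*, Wiley, 2003.

[3] G. Tao, "Adaptive output tracking control with reference model system uncertainties: Extensions," arXiv:2412.11454, 2024.

[4] H. Elliott and W. A. Wolovich, "Parameterization issues in multivariable adaptive control," *Automatica*, vol. 20, 1984.

[5] Q. Chen, M. Liu, L. Wang, Z. Lin and M. Fu, "Reinforcement learning-based output feedback LQR for continuous-time MIMO systems," arXiv:2608.11750, 2026.

[6] Q. Chen, M. Liu, L. Wang, Z. Lin and M. Fu, "A new approach of state parametrization for data-driven output feedback LQR," arXiv:2612.30533, 2026.

[7] L. Dugard, G. C. Goodwin and X. Xianya, "The role of the interactor matrix in multivariable stochastic adaptive control," *Automatica*, vol. 20, 1984.

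[8] A. K. Imai, R. R. Costa, L. Hsu, G. Tao and P. V. Kokotović, "Multivariable adaptive control using high-frequency gain matrix factorization," *IEEE Transactions on Automatic Control*, vol. 49, 2004.

[9] N. Sadegh and R. Horowitz, "Stability and robustness analysis of a class of adaptive controllers for robotic manipulators," *International Journal of Robotics Research*, vol. 9, 1990.

[10] A. S. Morse, "Towards a unified theory of parameter adaptive control: Tunability," *IEEE Transactions on Automatic Control*, vol. 35, 1990; Part II, "Certainty equivalence and implicit tuning," vol. 37, 1992.

[11] J. P. Hespanha, D. Liberzon and A. S. Morse, "Overcoming the limitations of adaptive control by means of logic-based switching," *Systems & Control Letters*, vol. 49, pp. 49–65, 2003.

[12] H. H. Rosenbrock, *State-Space and Multivariable Theory*, Nelson, 1970.

[13] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

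[14] I. R. Shafarevich, *Basic Algebraic Geometry 1*, 3rd ed., Springer, 2013.
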